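# Memorization with Query Weights: Optimal Capacity of Multi-Head Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The memorization capacity of an attention layer is the number of examples to which it can assign arbitrary labels. Mahdavi, Liao and Thrampoulidis proved that $H$ softmax heads of dimension $d_h$ memorize about $H\min\{n,d_h\}$ examples if each context has rank $n$ and any $n$ queries are linearly independent. For scalar labels, this is a factor $n$ below the upper bound from parameter counting. We close the gap. For $p$-dimensional labels and every $H\ge2$, the capacity under these assumptions is
$$\Theta\Big(Hn\Big(1+\frac{\min\{n,d_h\}}{p}\Big)\Big).$$
The lower bound holds for every admissible data set and extends to contexts of any length. For scalar labels, full-rank heads and queries in general position, we also determine the number of heads needed by each individual data set, up to a logarithmic factor. Gradient descent on the query weights alone attains the optimal order for scalar labels. Our starting point is an argument of Yang, Huang, Liang and Chi, who prove linear independence of attention vectors by restricting them to exponential sums in one variable. We apply it to the gradients of a head and show that any dependence among them produces a graph with many edges and no short cycles.

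## 1 Introduction

Transformers can store large amounts of training data in their weights. Most proofs of this fact use attention to give each input a distinct code and leave the storage to feed-forward layers (Kim et al., 2023; Madden et al., 2024; Kajitsuka and Sato, 2025). They say little about how much the attention layer itself can store.

Mahdavi et al. (2024) studied a multi-head attention layer in isolation. They observed that its inputs in practice are not in general position, and proposed two weaker assumptions: each context has rank $n$, and any $n$ queries are linearly independent. Under these assumptions, $H$ heads of dimension $d_h$ fit arbitrary labels on $H(\min\{n,d_h\}-1)+1$ examples. The proof fixes the attention patterns and solves a linear system for the value weights. When all examples share a context, that system has rank at most $H(n-1)+1$, so the method cannot go further.

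However, up to about $n^2$ of the key and query parameters of a head act on such data, against $n$ value parameters per output. They act nonlinearly, and the assumptions permit highly structured data on which many of them might be redundant. To our knowledge, the following question has remained open.

> *What is the memorization capacity of multi-head attention under the linear independence assumptions?*

A worst-case answer may be pessimistic for a particular data set, which leads to a second question.

> *Which property of a given data set determines the number of heads needed to memorize it?*

### 1.1 Our contributions

- **Optimal capacity.** We determine the capacity up to an absolute constant for every $H\ge2$, every head dimension and every output dimension (Theorem 1). For scalar labels this improves the previous bound by a factor of order $n$. With $d_h\ge n-1$, the scalar capacity lies between $(1-o(1))\lfloor H/2\rfloor n^2$ and $Hn^2$.

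- **Individual data sets.** For scalar labels and full-rank heads, a simple density parameter determines the number of heads needed up to a factor $O(\log d)$, provided the queries are in general position in $\mathbb R^d$. For almost every data set the capacity is $\Theta(Hdd_h)$, even with two tokens per context (Theorem 2).

- **Training.** From a paired random initialization with a large output scale, gradient descent on the query weights converges linearly to zero loss at the optimal order of $H$ (Theorem 3).

Table 1 compares these results with earlier ones.

| Reference | Data | Context length | Examples memorized |
|---|---|---|---|
| Mahdavi et al. (2024) | linear independence | $n<d$ | at least $H(\min\{n,d_h\}-1)+1$ |
| Dana et al. (2025) | token sequences, chosen embeddings | any | at least $Hd_h+d$ |
| Theorem 1 | linear independence | any length $\ge n$ | $\Theta(Hn(1+\min\{n,d_h\}/p))$ |
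| Theorem 2(b) | almost every data set, $p=1$ | any length $\ge2$ | $\Theta(Hdd_h)$ |

*Table 1: Memorization by one attention layer without a feed-forward block.*

### 1.2 Related work

**Memorization.** Two-layer networks memorize a number of points in general position proportional to their parameter count (Baum, 1988; Bubeck et al., 2020). Madden and Thrampoulidis (2024) prove this for smooth activations and generic data by computing the rank of a Jacobian and then doubling the width. We use the same reduction, which is also familiar from tensor rank (Blekherman and Teitler, 2015).

The closest work on attention is Mahdavi et al. (2024). Dana et al. (2025) allow any context length when the embeddings may be chosen. Nichani et al. (2025) study factual recall with random embeddings and discrete answers. Rajaraman et al. (2026) count the heads needed to compute Boolean functions. In our setting the inputs are fixed by an adversary and the labels are real.

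**Linear independence of attention heads.** Yang et al. (2024) analyze in-context regression over a fixed dictionary. Their Proposition 1 shows that the attention vectors of $H\ge N$ random heads span $\mathbb R^N$. The proof restricts the weights to a line, where a linear dependence becomes an exponential sum with finitely many zeros. They then deduce linear convergence of gradient descent from full rank.

We follow this plan. Their argument gains one dimension per head for a fixed query, whereas we need up to $n^2$ dimensions per head across different queries and contexts. Lemmas 4 and 5 supply this step.

**Other tools.** Bounding Jacobian ranks through leading exponents is the idea of Draisma's (2008) tropical approach to secant varieties. Sorting terms by order and passing to successive quotients is standard in tropical linear algebra (Ardila and Klivans, 2006). Lemma 2 is a classical bound for graphs of large girth (see Alon et al., 2002). The proof of Theorem 3 is a standard lazy training argument (Chizat et al., 2019) once the rank is known. We prove the versions that we use.

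**Notation.** We write $[T]=\{1,\dots,T\}$ and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. "Almost every" refers to Lebesgue measure.

## 2 Problem Setup

**Data.** A data set consists of $T$ examples $(X_t,q_t)$. The rows of the context $X_t\in\mathbb R^{n_t\times d}$ are its tokens, and $q_t\in\mathbb R^d$ is the query. Tokens and contexts may repeat. Let $U_t\subseteq\mathbb R^d$ be the span of the differences between tokens of $X_t$.

**Attention architecture.** For $W\in\mathbb R^{d\times d}$ put
$$\mu_t(W)=X_t^\top\,\mathsf{softmax}(X_tWq_t).$$
A layer with $H$ heads of dimension $d_h\le d$ outputs
$$\widehat y_t=\sum_{h=1}^H V_h\,\mu_t(K_hQ_h)\in\mathbb R^p,\tag{1}$$
where $K_h\in\mathbb R^{d\times d_h}$, $Q_h\in\mathbb R^{d_h\times d}$ and $V_h\in\mathbb R^{p\times d}$. This is the model of Mahdavi et al. (2024), whose value dimension is at least $p$, with the value, output and read-out matrices multiplied together.

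**Memorization.** The layer *memorizes* a data set if, for all $y_1,\dots,y_T\in\mathbb R^p$, some choice of weights gives $\widehat y_t=y_t$ for every $t$.

## 3 Theoretical Analysis

### 3.1 Worst-case capacity

**Key assumptions.** Let $2\le m,n\le d$.

**Assumption 1 (Queries).** Every family of at most $m$ of the queries is linearly independent.

**Assumption 2 (Contexts).** Every context contains $n$ affinely independent tokens, that is, $\dim U_t\ge n-1$.

Mahdavi et al. take $m=n$ and require each context to consist of exactly $n$ linearly independent tokens. We define $\mathsf{Cap}$ as the largest $T$ such that the layer memorizes every data set of at most $T$ examples satisfying Assumptions 1 and 2 with $m=n$. Our upper bound uses a data set that meets their stricter requirement, so the theorem holds under either convention.

Put $r=\min\{d_h,n-1\}$. For $R\ge1$, define
$$\Lambda_m(R)=\big\lfloor R^{k/(k+1)}\big\rfloor,\qquad k=\lfloor m/4\rfloor .$$
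This function is nondecreasing and at least $1$. If $R\le m^2$, then $R^{1/(k+1)}\le m^{8/m}<19$, and hence
$$\Lambda_m(R)\ge\max\{R/38,\ m^{-8/m}R-1\}.\tag{2}$$

**Theorem 1 (Optimal capacity).** For all $H\ge2$, $2\le n\le d$, $1\le d_h\le d$ and $p\ge1$,
$$\frac1{1100}\,Hn\Big(1+\frac rp\Big)\ \le\ \mathsf{Cap}\ \le\ 2Hn\Big(1+\frac rp\Big).\tag{3}$$
For $p=1$, more precisely,
$$\lfloor H/2\rfloor\,\Lambda_n(nr)\ \le\ \mathsf{Cap}\ \le\ H\big(r(2n-1-r)+n-1\big)+1,\tag{4}$$
where $\Lambda_n(nr)=(1-O(\log n/n))\,nr$.

*Proof.* See Appendix B.

For example, take $H=12$, $n=197$, $d_h=64$ and scalar labels. The bound of Mahdavi et al. gives $757$ examples, while (4) places the capacity between $62{,}000$ and $256{,}000$. By (3), their bound has the right order only when both $d_h$ and $p$ are $\Omega(n)$.

### 3.2 Capacity on a given data set

For nonempty $S\subseteq[T]$, let
$$R(S)=\dim\operatorname{span}\{uq_t^\top:\ t\in S,\ u\in U_t\},\qquad \kappa=\max\Big\{1,\ \max_S\frac{|S|}{R(S)}\Big\}.$$
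Thus $R(S)$ counts the directions of $W$ that affect attention on $S$, and $\kappa$ measures the largest number of examples per direction.

**Theorem 2 (Individual data sets).** Let $p=1$ and $d\ge2$.

(a) Let $d_h=d$. Suppose that each context contains two distinct tokens and that Assumption 1 holds with $m\ge4\log_2d$. The smallest number $H^\star$ of heads that memorize the data set satisfies
$$\tfrac12(\kappa-d/m)\le H^\star\le70\,\kappa\ln d .$$
In particular, $\kappa/3\le H^\star\le70\kappa\ln d$ when $m=d$.

(b) Fix $d_h\le d$ and context lengths $n_t\ge2$. Then $H$ heads memorize almost every data set with $T\le\lfloor H/2\rfloor dd_h$, and no data set with $T>3Hdd_h$.

*Proof.* See Appendix C.

### 3.3 Training time convergence

Let $p=1$ and $H=2H_0$. For $h\le H_0$, draw $K_h$, $Q_h$ and $v_h\in\mathbb R^d$ with independent standard Gaussian entries. For a scale $\beta>0$, initialize
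$$K_{h+H_0}=K_h,\qquad Q_{h+H_0}=Q_h,\qquad V_h=-V_{h+H_0}=\beta v_h^\top .$$
We train only $\theta=(Q_1,\dots,Q_H)$. Write the output vector as $\beta f(\theta)\in\mathbb R^T$ and the loss as $\mathcal L(\theta)=\frac12\|\beta f(\theta)-y\|^2$. Let $M$ and $\sigma$ be the largest and the $T$-th largest singular values of $Df(\theta^{(0)})$.

**Theorem 3 (Training time convergence).** Suppose that Assumptions 1 and 2 hold with $m=n$, and that $T\le H_0\Lambda_n(nr)$. Almost surely, $\sigma>0$ and there is a finite $\beta_0$ with the following property. For every $y\in\mathbb R^T$ and $\beta>\beta_0\|y\|$, gradient descent with step size $(\beta M)^{-2}$ satisfies
$$\mathcal L(\theta^{(s)})\le\Big(1-\frac{\sigma^2}{2M^2}\Big)^{2s}\mathcal L(\theta^{(0)})\qquad\text{for all }s\ge0 .$$

*Proof.* See Appendix D.

The rate and scale depend on the data and the initialization. Our assumptions allow two examples to be arbitrarily close, and we claim no uniform bound on $\sigma$ or on the size of the weights.

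### 3.4 Further interpretation

**Where are the labels stored?** The two terms of (3) have different sources. The value weights account for $Hn$, and they achieve this order even with $d_h=1$. The query weights store about $Hnr$ real numbers, which are shared among the $p$ output coordinates. When $p\ll r$, most of the capacity therefore lies in the attention patterns.

**Why are few query parameters redundant?** Multiply the scores of one head by $\tau$ and let $\tau\to\infty$. The gradient on each example becomes a sum of terms that decay at different exponential rates. In a linear dependence, each new direction must be cancelled by other terms of the same rate, and we record these cancellations as edges of a graph. A short cycle would give a linear relation among a few queries, which Assumption 1 forbids. A graph without short cycles has nearly as many vertices as edges, and this forces the Jacobian to have large rank.

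**Some assumption on the queries is needed.** Let $A+B$ be the context whose tokens are all sums $a+b$ with $a\in A$ and $b\in B$. The softmax over $A+B$ factorizes. With a common query, every layer therefore satisfies
$$\widehat y(A_1+B_1)+\widehat y(A_2+B_2)=\widehat y(A_1+B_2)+\widehat y(A_2+B_1).$$
No number of heads memorizes these four examples, however large the ranks of their contexts.

## 4 Conclusion

We determined the memorization capacity of multi-head attention under the linear independence assumptions, up to an absolute constant, for all $H\ge2$. Parameter counting gives the right order even for the worst admissible data. It remains open to find the exact constant, to decide whether the logarithm in Theorem 2(a) is needed, and to bound the weights under quantitative versions of the assumptions.

## References

- N. Alon, S. Hoory, and N. Linial. The Moore bound for irregular graphs. *Graphs and Combinatorics*, 2002.
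- F. Ardila and C. Klivans. The Bergman complex of a matroid and phylogenetic trees. *Journal of Combinatorial Theory, Series B*, 2006.
- E. Baum. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 1988.
- G. Blekherman and Z. Teitler. On maximum, typical and generic ranks. *Mathematische Annalen*, 2015.
- S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. *NeurIPS*, 2020.
- L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- L. Dana, M. S. Pydi, and Y. Chevaleyre. Memorization in attention-only transformers. *AISTATS*, 2025.
- J. Draisma. A tropical approach to secant dimensions. *Journal of Pure and Applied Algebra*, 2008.
- T. Kajitsuka and I. Sato. On the optimal memorization capacity of transformers. *ICLR*, 2025.
- J. Kim, M. Kim, and B. Mozafari. Provable memorization capacity of transformers. *ICLR*, 2023.
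- L. Madden, C. Fox, and C. Thrampoulidis. Next-token prediction capacity: general upper bounds and a lower bound for transformers. arXiv preprint, 2024.
- L. Madden and C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. *SIAM Journal on Mathematics of Data Science*, 2024.
- S. Mahdavi, R. Liao, and C. Thrampoulidis. Memorization capacity of multi-head attention in transformers. *ICLR*, 2024.
- E. Nichani, J. D. Lee, and A. Bietti. Understanding factual recall in transformers via associative memories. *ICLR*, 2025.
- R. Rajaraman, R. Sundaram, and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.
- T. Yang, Y. Huang, Y. Liang, and Y. Chi. In-context learning with representations: contextual generalization of trained transformers. arXiv:2408.10147, 2024.

## Appendix A Proof Preparation

### A.1 Summary of key notation

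**Gradients.** Let $\Sigma_t(W)$ be the covariance of the tokens of $X_t$ under the distribution $\mathsf{softmax}(X_tWq_t)$. Differentiating the softmax gives
$$\nabla_Q\,v^\top\mu_t(KQ)=K^\top\Sigma_t(KQ)\,v\,q_t^\top .\tag{5}$$
The *query Jacobian* is the Jacobian of all outputs with respect to $Q_1,\dots,Q_H$.

**Exponential sums.** Let $\mathbb F$ be the field of quotients of finite sums $\sum_ia_ie^{b_i\tau}$ with real $a_i,b_i$, regarded as functions of large $\tau$. Every nonzero $g\in\mathbb F$ satisfies
$$g(\tau)=(a+o(1))\,e^{\tau\deg g}\qquad(\tau\to\infty)$$
for unique reals $a\ne0$ and $\deg g$. Degrees add under multiplication. We use two further consequences.

- **(F1)** A matrix over $\mathbb F$ has the same rank as its value at every sufficiently large $\tau$, because its nonzero minors are eventually nonvanishing.
- **(F2)** The nonzero elements of an $N$-dimensional real subspace of $\mathbb F$ have at most $N$ distinct degrees, because elements of distinct degrees are linearly independent over $\mathbb R$.

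An indexed family of reals is *$m$-free* if every subfamily of at most $m$ members is linearly independent over $\mathbb Q$. For $m\ge2$, its members are distinct.

**Regular weights.** Call $(K,Q)$ *regular* if the following hold.

- **(R1)** $K$ has rank $d_h$, and $\dim K^\top U_t=\min\{d_h,\dim U_t\}$ for all $t$.
- **(R2)** $\langle Z,KQ\rangle\ne0$ for every nonzero matrix $Z$ that is an integer combination of the matrices $xq_t^\top$, where $t\in[T]$ and $x$ is a token of $X_t$.

Condition (R1) holds for almost every $K$. For fixed $Z\ne0$, the expression $\langle Z,KQ\rangle$ is a nonzero polynomial in $(K,Q)$, and (R2) involves countably many $Z$. So for every data set, almost every pair is regular.

### A.2 Auxiliary lemmas

**Lemma 1 (Doubling).** If the query Jacobian of $H_0$ heads has full row rank at some weights, then $2H_0$ heads memorize the data set.

*Proof.* By the submersion theorem, the attainable outputs contain a neighborhood of the output $Y_0$ at those weights. Given labels $Y$, the point $Y_1=Y_0+Y/\beta$ is attainable for large $\beta$. Multiply the value matrices of the two layers by $\beta$ and $-\beta$. Together they output $\beta(Y_1-Y_0)=Y$. ∎

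**Lemma 2 (Graphs without short cycles).** Let $k\ge1$. A multigraph on $N\ge1$ vertices with no cycle of length at most $2k$ has fewer than $N^{1+1/k}$ edges.

*Proof.* Let $B_i$ be the ball of radius $i$ around some vertex. There is an $i\in\{0,\dots,k-1\}$ with $|B_{i+1}|\le N^{1/k}|B_i|$, since otherwise $|B_k|>N$. Fix a breadth-first tree on $B_{i+1}$. Every edge meeting $B_i$ belongs to this tree, since any other would close a cycle of length at most $2i+2\le2k$. So fewer than $N^{1/k}|B_i|$ edges meet $B_i$. Delete $B_i$ and repeat with the same value of $N$. ∎

## Appendix B Proof of Theorem 1

We first outline the proof. We expand the gradients along the ray $\tau KQ$ (Lemma 3), and show that a linear relation among them needs coefficients of many different degrees (Lemma 4). It follows that a new head has large rank on any subspace left over by the earlier heads (Lemma 5). We then add heads one at a time. The three lemmas are proved in Appendix E.

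**Lemma 3 (Expansion along a ray).** Suppose Assumption 1 holds and $(K,Q)$ is regular. Let $A$ be $K^\top$ or $I_d$. Each context has a unique token value $x_{t,0}$ that maximizes $x^\top KQq_t$. There are token differences $u_{t,b}\in U_t$ such that the vectors $Au_{t,b}$, as $b$ varies, form a basis of $AU_t$, and
$$A\,\Sigma_t(\tau KQ)=\sum_b\pi_{t,b}\,(Au_{t,b})\,\widetilde u_{t,b}^{\top},\tag{6}$$
$$A\big(\mu_t(\tau KQ)-x_{t,0}\big)=\sum_b\pi'_{t,b}\,Au_{t,b}.\tag{7}$$
Here $\widetilde u_{t,b}\in\mathbb F^d$ tends to $u_{t,b}$ as $\tau\to\infty$. The coefficients $\pi_{t,b},\pi'_{t,b}\in\mathbb F$ are nonzero and have the same degree $\ell_{t,b}<0$. The whole family $(\ell_{t,b})_{t,b}$ is $m$-free.

**Lemma 4 (Relations need many degrees).** Suppose $\sum_{e\in E}g_ew_e=0$, where $E$ is finite and nonempty, the $w_e$ are nonzero real vectors, and the $g_e\in\mathbb F$ are nonzero. Suppose also that $\deg g_e=\gamma_e+\ell_e$, where $(\ell_e)$ is $m$-free, $m\ge2$, and $\gamma_e$ takes at most $N$ values. Then:

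(i) $N>\Lambda_m(R)$, where $R=\dim\operatorname{span}\{w_e\}$;

(ii) the terms of maximal degree have distinct values $\gamma_e$, and their vectors $w_e$ are linearly dependent.

**Lemma 5 (Rank on an arbitrary subspace).** For $t\in[T]$, let $G_t=\sum_bg_{t,b}w_{t,b}$ be a nonempty sum with nonzero real vectors $w_{t,b}$ and nonzero $g_{t,b}\in\mathbb F$. Suppose the family $(\deg g_{t,b})_{t,b}$ is $m$-free, with $m\ge2$. Let $C\subseteq\mathbb R^T$ be a subspace of dimension $D$, and let $\rho$ be the rank of $c\mapsto\sum_tc_tG_t(\tau)$ on $C$ for large $\tau$.

If $\rho<D$, there is a set $S\subseteq[T]$ with $|S|\ge D-\rho$ such that:

(i) $\rho\ge\Lambda_m\big(\dim\operatorname{span}\{w_{t,b}:t\in S\}\big)$;

(ii) some family of at most $\rho+1$ vectors $w_{t,b}$, with distinct indices $t\in S$, is linearly dependent.

We now give the main proof. Take $m=n$, write $\Lambda=\Lambda_n$, and fix a regular pair $(K,Q)$.

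**Step 1: scalar labels.** Apply Lemma 3 with $A=K^\top$ and put
$$w_{t,b}=K^\top u_{t,b}\,q_t^\top .$$
By (R1), each example has at least $r$ such matrices. For fixed $t$ the vectors $K^\top u_{t,b}$ are independent, so Assumption 1 gives
$$\text{the matrices }w_{t,b}\text{ belonging to any }n\text{ or fewer examples are linearly independent.}\tag{8}$$
Choose $v$ with $v^\top u_{t,b}\ne0$ for all $t,b$. By (5) and (6), the gradient on example $t$ of the head with weights $(K,\tau Q,v^\top)$ is
$$G_t=\sum_b\pi_{t,b}\,(\widetilde u_{t,b}^\top v)\,w_{t,b}.\tag{9}$$
Its coefficients are nonzero and have degrees $\ell_{t,b}$, so Lemma 5 applies.

Suppose some heads have been chosen. Let $C$ be the left kernel of their query Jacobian, with $C=\mathbb R^T$ at the start, and let $D=\dim C$. Adding the head $(K,\tau Q,v^\top)$ with $\tau$ large lowers $D$ by the number $\rho$ of Lemma 5.

If $\rho<D$, then part (ii) of that lemma and (8) force $|S|>n$. By (8) again, the span in part (i) has dimension at least $nr$. In all cases, therefore,
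$$\rho\ge\min\{D,\Lambda(nr)\}.$$
So $H_0$ heads reach full row rank whenever $T\le H_0\Lambda(nr)$. Applying Lemma 1 to each output coordinate with separate heads gives
$$\mathsf{Cap}\ge\lfloor H/(2p)\rfloor\,\Lambda(nr).\tag{10}$$

**Step 2: several coordinates with two heads.** Let $1\le j\le r$. We claim that two heads memorize $j$-dimensional labels whenever
$$Tj\le\Lambda\big(n(r-j+1)\big).\tag{11}$$
For each $t$ the vectors $u_{t,b}$ are independent. So we can choose $V\in\mathbb R^{j\times d}$ such that, for each $t$, any $j$ of the vectors $Vu_{t,b}$ are independent. By Lemma 1 and (F1), it suffices to show that the query Jacobian of the head $(K,\tau Q,V)$ has full row rank over $\mathbb F$.

If it does not, then (5) and (6) give vectors $z_t\in\mathbb F^j$, not all zero, with
$$\sum_{t,b}\pi_{t,b}\,\big(z_t^\top V\widetilde u_{t,b}\big)\,w_{t,b}=0 .$$
For $z_t\ne0$, write $z_t=e^{\gamma_t\tau}(a_t+o(1))$ with $a_t\in\mathbb R^j\setminus\{0\}$. We have $a_t^\top Vu_{t,b}\ne0$ for all but at most $j-1$ indices $b$. At each such index, the factor $z_t^\top V\widetilde u_{t,b}$ is nonzero of degree $\gamma_t$. So example $t$ contributes at least $r-j+1$ nonzero terms, and its nonzero factors have at most $j$ distinct degrees.

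Discard the zero terms. By (8), more than $n$ examples contribute, and the remaining matrices span at least $n(r-j+1)$ dimensions. Lemma 4(i) with $N=Tj$ now contradicts (11).

**Step 3: the value weights.** Apply Lemma 3 with $A=I_d$. By (7), Lemma 5 applies to $G_t=\mu_t(\tau KQ)-x_{t,0}$, with the vectors $u_{t,b}$ in the role of $w_{t,b}$. The vectors of a single example already span at least $n-1$ dimensions. Hence $\rho\ge\min\{D,\Lambda(n-1)\}$ on every subspace of dimension $D$.

Let $T\le(H-1)\Lambda(n-1)$. As in Step 1, we can choose $\tau_1,\dots,\tau_{H-1}$ so that the matrix with rows
$$\big(\mu_t(\tau_hKQ)-x_{t,0}\big)_{h<H},\qquad t\in[T],$$
has rank $T$. Since $\mu_t(\tau KQ)\to x_{t,0}$, the rank stays $T$ when $x_{t,0}$ is replaced by $\mu_t(\tau_HKQ)$ with $\tau_H$ large. So the matrix with rows $(\mu_t(\tau_hKQ))_{h\le H}$ also has rank $T$, and (1) can be solved for $V_1,\dots,V_H$ for any $p$. With (2), this gives
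$$\mathsf{Cap}\ge(H-1)\Lambda(n-1)\ge\max\{1,\ Hn/152\}.\tag{12}$$

**Step 4: combine the lower bounds.** Put $B=Hnr/p$. We show that $\mathsf{Cap}\ge B/912$.

If $H\ge2p$, then (10) and (2) give $\mathsf{Cap}\ge B/152$. Otherwise, let $j=\lceil p/\lfloor H/2\rfloor\rceil$. Since $H/3\le\lfloor H/2\rfloor\le p$, we have $j\le6p/H$.

- If $j\le r/2$, split the output coordinates into at most $\lfloor H/2\rfloor$ groups of size at most $j$, and give each group two heads. By (11) and (2), $\mathsf{Cap}\ge\lfloor nr/(76j)\rfloor\ge\lfloor B/456\rfloor$. Since also $\mathsf{Cap}\ge1$, we get $\mathsf{Cap}\ge B/912$.
- If $j>r/2$, then $B\le6nr/j<12n\le6Hn$, and (12) gives $\mathsf{Cap}\ge B/912$.

Together with (12), this yields $Hn+B\le1064\,\mathsf{Cap}$, which implies the lower bound in (3). The lower bound in (4) is (10), and the estimate of $\Lambda_n(nr)$ follows from (2).

**Step 5: the upper bound.** Let every context consist of the standard basis vectors $e_1,\dots,e_n$, and let $q_t=(1,t,\dots,t^{n-1},0,\dots,0)^\top$. Both assumptions hold for every $T$.

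The attention weights of head $h$ depend only on the $(n-1)\times n$ matrix with entries $(e_a-e_1)^\top K_hQ_he_i$, for $2\le a\le n$ and $i\le n$. This matrix has rank at most $r$. Such matrices form a finite union of smooth manifolds of dimension at most $r(2n-1-r)$.

Attention weights sum to one. So the value matrices enter only through $\sum_hV_he_1$ and the $H(n-1)$ vectors $V_h(e_a-e_1)$. The attainable outputs therefore lie in a finite union of smooth images of manifolds of dimension at most
$$Hr(2n-1-r)+H(n-1)p+p .$$
If $Tp$ exceeds this number, they form a null subset of $\mathbb R^{Tp}$. Hence
$$\mathsf{Cap}\le H(n-1)+1+Hr(2n-1-r)/p,$$
which gives the upper bounds in (3) and (4). ∎

## Appendix C Proof of Theorem 2

**Part (a), upper bound.** Take a regular pair $(K,Q)$ and add heads as in Step 1 of Appendix B, using the gradients (9). Here $K$ is invertible, so the matrices $w_{t,b}$ with $t\in S$ span exactly $R(S)$ dimensions. Since $R(S)\le d^2$ and $m\ge4\log_2d$, we have $R(S)^{1/(k+1)}\le d^{8/m}\le4$. Thus $\Lambda_m(R(S))\ge R(S)/8$.

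Suppose a new head lowers the dimension of the left kernel from $D$ to $D'>0$. Lemma 5 gives a set $S$ with $|S|\ge D'$ and
$$D-D'\ge\max\{1,\ R(S)/8\}\ge\max\{1,\ D'/(8\kappa)\}.$$
So each such head lowers $\ln D$ by at least $\ln(1+1/(8\kappa))\ge1/(16\kappa)$, and lowers $D$ by at least one.

Initially $D=T\le\kappa d^2$. After $\lceil32\kappa\ln d\rceil$ heads we have $D\le\kappa$, and at most $\kappa$ further heads give $D=0$. By Lemma 1,
$$H^\star\le64\kappa\ln d+2+2\kappa\le70\kappa\ln d .$$

**Part (a), lower bound.** Fix a nonempty set $S$ and a token $x_t$ of each context. Writing $V_h=v_h^\top$,
$$\widehat y_t=\Big(\sum_hv_h\Big)^{\!\top}x_t+\sum_hv_h^\top\big(\mu_t(K_hQ_h)-x_t\big).$$
For $t\in S$, the $h$-th term of the last sum depends on $K_hQ_h$ through $R(S)$ linear forms. It depends on $v_h$ through its projection onto $\sum_{t\in S}U_t$. This space has dimension at most $R(S)$, because it is the image of the span defining $R(S)$ under $Z\mapsto Zz$, for any $z$ with all $q_t^\top z\ne0$.

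The dimension count of Step 5 now gives $|S|\le2H^\star R(S)+d$. By Assumption 1, $R(S)\ge\min\{|S|,m\}$. So either $|S|/R(S)\le1$ or $|S|/R(S)\le2H^\star+d/m$. Hence $\kappa\le2H^\star+d/m$. When $m=d$, this is at most $3H^\star$.

**Part (b).** Almost every data set satisfies Assumptions 1 and 2 with $m=n=2$.

Consider at most $dd_h$ matrices $K^\top(x_t-x'_t)q_t^\top$, where the indices $t$ are distinct and $x_t,x_t'$ are different rows of $X_t$. For suitable data and $K$, they are distinct standard basis matrices of $\mathbb R^{d_h\times d}$. Independence is the nonvanishing of a polynomial, so they are independent for almost every choice of the data and $K$. There are finitely many such families. By Fubini's theorem, almost every data set admits a regular pair $(K,Q)$ for which all of them are independent.

Apply Lemma 5 to (9). If $\rho<D$, part (ii) forces $\rho+1>dd_h$. So each head lowers $D$ by at least $\min\{D,dd_h\}$, and Lemma 1 gives the first claim. The second follows because the output is a smooth function of $H(2dd_h+d)\le3Hdd_h$ parameters. ∎

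## Appendix D Proof of Theorem 3

By Step 1 of Appendix B, some $T\times T$ minor of the query Jacobian of the first $H_0$ heads is a nonzero real-analytic function of their weights. It vanishes only on a null set, so $\sigma>0$ almost surely.

Let $J=Df(\theta^{(0)})$. Choose $\varepsilon>0$ such that $\|Df(\theta)-J\|\le\sigma^2/(8M)$ on the closed Euclidean ball of radius $\varepsilon$ around $\theta^{(0)}$. Put $\beta_0=4M/(\varepsilon\sigma^2)$ and $\lambda=1-\sigma^2/(2M^2)$. If $J_1$ and $J_2$ are averages of Jacobians in this ball, then
$$\|J_1J_2^\top-JJ^\top\|\le\sigma^2/2,\qquad\text{and so}\qquad\|I-J_1J_2^\top/M^2\|\le\lambda .\tag{13}$$

Let $\xi_s=\beta f(\theta^{(s)})-y$. The paired heads cancel at initialization, so $\xi_0=-y$. We show by induction that $\theta^{(s)}$ lies in the ball and $\|\xi_s\|\le\lambda^s\|y\|$.

Suppose this holds up to step $s$. For $i\le s$, the update $-Df(\theta^{(i)})^\top\xi_i/(\beta M^2)$ has norm at most $2\|\xi_i\|/(\beta M)$. Summing over $i$ gives
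$$\|\theta^{(s+1)}-\theta^{(0)}\|\le\frac{2\|y\|}{\beta M(1-\lambda)}=\frac{4M\|y\|}{\beta\sigma^2}<\varepsilon .$$
Let $J_1$ be the average of $Df$ on the segment from $\theta^{(s)}$ to $\theta^{(s+1)}$, and let $J_2=Df(\theta^{(s)})$. Then $\xi_{s+1}=(I-J_1J_2^\top/M^2)\xi_s$, and (13) completes the induction. ∎

## Appendix E Proof of Key Lemmas

### E.1 Proof of Lemma 3

Fix $t$ and drop it from the notation. Since $q\ne0$, condition (R2) gives distinct tokens distinct scores $x^\top KQq$. List the distinct tokens as $x_0,x_1,\dots$ in decreasing order of score, with multiplicities $\nu_0,\nu_1,\dots$. Put
$$u_a=x_a-x_0,\qquad\ell_a=u_a^\top KQq,\qquad\pi_a=\frac{\nu_ae^{\tau\ell_a}}{\sum_{a'}\nu_{a'}e^{\tau\ell_{a'}}}.$$
Then $0=\ell_0>\ell_1>\cdots$ and $\deg\pi_a=\ell_a$. Since $\sum_a\pi_a(x_a-\mu)=0$, we have
$$\mu-x_0=\sum_{a\ge1}\pi_au_a,\qquad\Sigma=\sum_{a\ge1}\pi_au_a(x_a-\mu)^\top .$$

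Let $I$ be the set of $b\ge1$ such that $Au_b\notin\operatorname{span}\{Au_a:a<b\}$. The vectors $Au_b$ with $b\in I$ form a basis of $AU$. We can therefore write
$$Au_a=\sum_{b\in I,\ b\le a}\alpha_{ab}\,Au_b,\qquad\text{with }\alpha_{bb}=1\text{ for }b\in I .$$
Substituting gives (6) and (7), with
$$\widetilde u_b=\sum_{a\ge b}\alpha_{ab}\frac{\pi_a}{\pi_b}(x_a-\mu),\qquad\pi'_b=\sum_{a\ge b}\alpha_{ab}\pi_a .$$
As $\tau\to\infty$, we have $\mu\to x_0$ and $\pi_a/\pi_b\to0$ for $a>b$. Hence $\widetilde u_b\to u_b$ and $\pi'_b/\pi_b\to1$.

It remains to check that the degrees are $m$-free. A nontrivial integer combination of at most $m$ of the numbers $\ell_{t,b}$ equals $\langle\sum_tz_tq_t^\top,KQ\rangle$. Here at most $m$ examples occur, and each $z_t$ is an integer combination of the independent vectors $u_{t,b}$. Some $z_t$ is nonzero, so $\sum_tz_tq_t^\top\ne0$ by Assumption 1. By (R2), the combination is nonzero. ∎

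### E.2 Proof of Lemma 4

Let $a_e\ne0$ be the leading coefficient of $g_e$. Two terms of equal degree have different values $\gamma_e$, because the $\ell_e$ are distinct.

For each degree $\lambda$ that occurs, put
$$L_\lambda=\operatorname{span}\{w_e:\deg g_e>\lambda\},\qquad E_\lambda=\{e:\deg g_e=\lambda,\ w_e\notin L_\lambda\}.$$
Project the relation to the quotient by $L_\lambda$, which removes all terms of degree above $\lambda$. Divide by $e^{\lambda\tau}$ and let $\tau\to\infty$. This gives
$$\sum_{e\in E_\lambda}a_ew_e\in L_\lambda .\tag{14}$$
For the maximal degree we have $L_\lambda=\{0\}$, which proves (ii).

By (14), the vectors in a nonempty $E_\lambda$ add at most $|E_\lambda|-1$ dimensions to $L_\lambda$. Summing over $\lambda$,
$$R\le\sum_{\lambda:\,E_\lambda\ne\emptyset}(|E_\lambda|-1).\tag{15}$$

Build a multigraph whose vertices are the values taken by $\gamma_e$. In each nonempty $E_\lambda$ choose a center $o$. For every other $e\in E_\lambda$, add an edge labeled $e$ between $\gamma_o$ and $\gamma_e$. The graph has at most $N$ vertices, no loops, and at least $R\ge1$ edges by (15). In particular $N\ge2$, which proves (i) when $k=\lfloor m/4\rfloor=0$.

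Now let $k\ge1$. Along the edge labeled $e$ we have
$$\gamma_e-\gamma_o=\ell_o-\ell_e .$$
Summing these differences around a cycle of length at most $2k$ gives an integer relation among at most $4k\le m$ members of $(\ell_e)$. Each label belongs to exactly one edge and is never a center, so the labels on the cycle have coefficient $\pm1$. The relation is therefore nontrivial, which contradicts $m$-freeness.

So the graph has no such cycle, and Lemma 2 gives $R<N^{1+1/k}$. Thus $N>R^{k/(k+1)}\ge\Lambda_m(R)$. ∎

### E.3 Proof of Lemma 5

Define $\Phi(z)=\sum_tz_tG_t$ for $z\in\mathbb F^T$. By (F1), we can order a real basis $c^1,\dots,c^D$ of $C$ so that $\Phi(c^1),\dots,\Phi(c^\rho)$ span all the $\Phi(c^i)$ over $\mathbb F$. For each $i>\rho$ there are then $\phi_{ij}\in\mathbb F$ with
$$z^i:=c^i-\sum_{j\le\rho}\phi_{ij}c^j\in\ker\Phi .$$
These $D-\rho$ vectors are independent over $\mathbb F$, so the union $S$ of their supports has at least $D-\rho$ elements.

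For each $t\in S$, the real coefficient vectors $(\alpha_i)_{i>\rho}$ with $\sum_i\alpha_iz^i_t=0$ form a proper subspace. Choose $(\alpha_i)$ outside these finitely many subspaces. Then $z=\sum_i\alpha_iz^i$ lies in $\ker\Phi$ and has support exactly $S$.

Every coordinate of $z$ is a real combination of the constant $1$ and the $\rho$ functions $\sum_i\alpha_i\phi_{ij}$, $j\le\rho$. By (F2), the numbers $\deg z_t$ with $t\in S$ take at most $\rho+1$ values, however large $S$ is.

Apply Lemma 4 to the relation
$$\sum_{t\in S}\sum_b(z_tg_{t,b})\,w_{t,b}=0,$$
with $\gamma_{t,b}=\deg z_t$, $\ell_{t,b}=\deg g_{t,b}$ and $N=\rho+1$. Its part (i) gives (i), since $\Lambda_m$ takes integer values. Its part (ii) gives a dependent family with distinct values $\deg z_t$. This family has at most $\rho+1$ members and distinct indices $t$, which proves (ii). ∎
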